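# Converged Propagations under Vanishing Errors: Finite Critical Sets and Explicit Rates for Deep Prior Ensemble

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep prior ensemble (DPE), due to Liu, Ma, Wang and Zhang, restores images by placing arbitrary networks inside an inexact proximal iteration. Its convergence theorem needs an error bounded by a fraction of the step, and its rate depends on an unknown Kurdyka–Łojasiewicz (KŁ) exponent. We remove both limitations. We prove that the underlying energy has finitely many critical points for every observation and every choice of parameters, even if the degradation operator is rank deficient, and that it obeys an error bound with an explicit exponent. The whole propagation therefore converges as soon as its errors tend to zero, however slowly. Small persistent errors keep it near a single critical point. Our rate bound is attained in dimension one. For each observation, it improves to a linear rate for all but finitely many values of the contrast parameter. With random probes of vanishing radius, the limit is almost surely a strict local minimizer. No assumption is made on the networks.

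## I. Introduction

Deblurring, interpolation, super-resolution and haze removal all ask for an image that explains a degraded observation. Energy minimization provides a model of the task, while trained networks provide better guesses than hand-designed descent directions. DPE [1] combines the two. A network proposes an image, and a feedback loop corrects it until it nearly solves a proximal subproblem of the energy.

The main result of [1] (Theorem III.1 and Corollary III.1 there) gives descent and convergence to a critical point when every stage passes a relative error test. It does not cover stages that stop early or carry additive errors. It also does not determine which of the possible KŁ rates occurs. We address both questions through the algebraic structure of the energy.

### A. Related Work

*1) Convergent Learned Propagations:* The analysis in [1] follows the descent scheme of Attouch, Bolte and Svaiter [2], with the rates of [3]. Variants of this scheme underlie other safeguarded iterations [4] and plug-and-play methods [5], including the recent inexact methods [6], [7]. These works obtain convergence of the iterates from the KŁ property, with an unspecified exponent.

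*2) Descent with Additive Errors:* KŁ theory extends to summable errors [8]. For persistent errors and semialgebraic objectives, Bolte, Le, Moulines and Pauwels [9] bound the eventual distance to the critical *set* by a power of the error. Vanishing errors do not imply convergence for KŁ functions in general, since iterates can drift along a continuum of critical points.

*3) Exponents and Generic Nondegeneracy:* Li and Pong [10] obtain the KŁ exponent $1/2$ for least squares with piecewise quadratic penalties such as SCAD and MCP. For semialgebraic functions, finiteness and nondegeneracy hold after a generic linear perturbation [11]. Durand and Nikolova [12] prove stability of the minimizers of nonconvex regularized least squares for generic data and an injective operator. Such results say nothing about a prescribed observation. Moreover, in interpolation and super-resolution the data generate only a proper subspace of the linear perturbations.

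*4) Hyperplane Arrangements:* Varchenko [13] showed that a positively weighted sum of logarithms of real affine forms has one nondegenerate critical point in each bounded chamber, and no other complex critical points. For complex forms and positive weights, the critical points remain isolated [14, Lemma 2.8]. Both statements concern essential arrangements. They are the closest precedents for our method. Lemmas A.1 and A.2 below are versions with an additional linear term and a possibly singular quadratic term.

### B. Our Contributions

1. We show that the DPE energy always has a finite critical set, and we give an explicit error bound exponent. Arbitrary filter banks and polyhedral terms are allowed.
2. We replace the relative error test by the requirement that the errors vanish, which is necessary and sufficient. A single estimate gives the rate for exact, vanishing and small persistent errors.
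3. We deduce a linear rate for every observation outside finitely many contrast parameters. We also obtain almost sure convergence to a strict local minimizer, with no exceptional parameters.
4. We give exact examples showing that the rate, the tolerance threshold and the exclusion of parameters cannot be improved in general.

Section II describes the scheme, and Section III states the results. Section IV contains the examples, and Section V concludes. Proofs are in the Appendix.

## II. The Propagation Framework

### A. Energy for Visual Enhancement

For $x\in\mathbb R^d$ we consider

$$\Psi(x)=\psi(x)+h(x),\qquad \psi(x)=f(x;y)+g_\theta(x),\tag{1}$$

$$f(x;y)=\tfrac12\|Ax-y\|^2,\qquad g_\theta(x)=\sum_{j=1}^n\frac{\kappa_j}{\theta}\log\big(1+\theta(w_j^\top x-b_j)^2\big).\tag{2}$$

Here $\kappa_j>0$, and $\theta>0$ is the contrast parameter. The function $h$ is convex and polyhedral, with nonempty bounded domain $\Omega$. Let $W$ be the matrix with rows $w_j^\top$. Throughout we assume

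$$\ker A\cap\ker W=\{0\}.\tag{3}$$

The model of [1] has $W=\nabla$, $b=0$, $\kappa_j=\lambda\theta$, and $h$ equal to the indicator of $[\alpha,\beta]^d$. Its prior is abbreviated there as $\lambda\log(1+\theta\nabla x)$. We read this as the smooth Student-t potential of [15], which [1] cites for it. In this model, (3) says that $A$ does not annihilate constant images, which holds for all five tasks of [1]. The form (1) also covers learned Fields of Experts, Cauchy fidelities, and added $\ell_1$ terms.

Partition $\Omega$ into $K$ relatively open polytopes, called *cells*, on each of which $h$ is affine. For the box, $K=3^d$. Set

$$N=N(n,d)=\sum_{i=0}^{d}2^i\binom ni\le3^n.$$

We write $\partial\Psi=\nabla\psi+\partial h$ and $r(x)=\operatorname{dist}(0,\partial\Psi(x))$. The critical set is $\mathcal C=\{x\in\Omega:r(x)=0\}$.

Fix $0\le\rho\le L$ with $-\rho I\preceq\nabla^2\psi\preceq LI$ on $\Omega$. The second derivative of $\theta^{-1}\log(1+\theta t^2)$ lies in $[-1/4,2]$. Hence one may take $\rho=\frac14\|\sum_j\kappa_jw_jw_j^\top\|$ and $L=\|A\|^2+8\rho$.

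### B. The Building Blocks

Let $0<\eta_k\le\bar\eta$ and $\psi^k(x)=\psi(x)+\frac{\eta_k}2\|x-x^k\|^2$. We keep the three blocks of [1].

*1) Warm Start:* $\dot x^{k+1}=\arg\min_x f(x;y)+\frac{\eta_k}2\|x-x^k\|^2$.

*2) Network Proposal:* $z_0=\dot x^{k+1}-\mathcal N^k(\dot x^{k+1})$, where $\mathcal N^k$ is any map.

*3) Prior Projection:* With $\gamma=1/(2(L+\bar\eta))$ in place of the unit step of [1], compute

$$\begin{aligned}z_t&=\operatorname{prox}_{\gamma h}\big(z_{t-1}-\gamma\nabla\psi^k(z_{t-1})\big),\\ m_t&=(z_{t-1}-z_t)/\gamma+\nabla\psi^k(z_t)-\nabla\psi^k(z_{t-1}).\end{aligned}\tag{4}$$

### C. Ensemble with Relaxed Feedback

**Condition II.1 (Relaxed Error Condition).** There is $a>0$ such that, for all $k$,

$$0\le c_k\le\eta_k-\rho/2-a,\qquad \eta_k\le\bar\eta.\tag{5}$$

The iterates lie in $\Omega$. For some $\pi^{k+1}\in\partial\Psi(x^{k+1})$, the error $m^{k+1}=\pi^{k+1}+\eta_k(x^{k+1}-x^k)$ satisfies

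$$\|m^{k+1}\|\le c_k\|x^{k+1}-x^k\|+\epsilon_k,\qquad\epsilon_k\ge0.\tag{6}$$

**Algorithm 1 (DPE with relaxed feedback).** Start from $x^0\in\Omega$, with parameters obeying (5). At stage $k$:

1. Compute the warm start and the proposal $z_0$.
2. Run (4) for $t=1,2,\dots$ until $\|m_t\|\le c_k\|z_t-x^k\|+\epsilon_k$.
3. Set $x^{k+1}=z_t$ and $m^{k+1}=m_t$.

**Proposition II.1.** *For any network, $m_t\in\partial\Psi(z_t)+\eta_k(z_t-x^k)$. If $\epsilon_k>0$, the loop stops after $O(1+\epsilon_k^{-2})$ passes, and its output satisfies (6). If $\eta_k\ge\rho+a$, then*

$$\|m_t\|\le(2/\gamma)\operatorname{diam}(\Omega)\,(1-\gamma a)^{t-2}\qquad(t\ge2).\tag{7}$$

## III. Theoretical Analysis and Discussions

### A. Energy Landscape Analysis

**Definition III.1.** The energy has *order* $\mu\ge1$ if $\mathcal C$ is finite and there is $\Lambda>0$ with the following property. For every $x\in\Omega$ and every critical point $x^*$ nearest to $x$,

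$$\|x-x^*\|\le\Lambda\,r(x)^{1/\mu},\qquad|\Psi(x)-\Psi(x^*)|\le\Lambda\,r(x)^{1+1/\mu}.\tag{8}$$

Order $\mu$ implies the KŁ property with exponent $\mu/(\mu+1)$.

**Theorem III.1.** *Fix any $A,W,b,\kappa,h$ and $y$ as in (1)–(3).*

1. *For every $\theta>0$, the energy has at most $KN$ critical points and has order $N$.*
2. *For all but at most $2d\,4^nK$ values of $\theta$, it has order $1$.*
3. *If $h$ is the indicator of a rational box and $A,W,b,\kappa,y$ are rational, the exceptional values are algebraic numbers.*

The proof factors each $1+t^2$ into two complex affine forms. Replacing the data by imaginary data then turns the energy into a strictly convex barrier on each chamber of a real arrangement. The critical equations are algebraic, so information about these barriers transfers back to real data.

For other noise models we have a generic statement, again with no rank assumption.

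**Proposition III.1.** *There is a finite set $\Theta$, depending only on $A,W,b,\kappa,h$, with the following property. Let $f(x;y)=\mathcal L(Ax,y)$, where $\mathcal L$ is $C^2$ on $\mathcal U\times Y$, the sets $\mathcal U,Y\subset\mathbb R^{d_y}$ are open, and $A\Omega\subset\mathcal U$. Suppose that the mixed derivative $\partial_y\nabla_u\mathcal L$ is everywhere invertible. Then for each $\theta\notin\Theta$, the energy has order $1$ for almost every $y\in Y$.*

An example is the multiplicative noise loss $\sum_i(\log u_i+y_i/u_i)$ on positive intensities.

### B. Propagation Analysis

Our main theorem uses only Condition II.1, so it holds for all networks. Put $\bar\epsilon_k=\sup_{j\ge k}\epsilon_j$.

**Theorem III.2.** *Let $\psi$ be $C^2$ near $\Omega$, and let $\Psi$ have order $\mu$. For the energy (1)–(3), one can always take $\mu=N$. There are $C,\epsilon_*>0$ and $\tau\in(0,1)$, depending only on $\Psi,\mu,a,\bar\eta$, such that every sequence obeying Condition II.1 has the following properties.*

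1. *With $\Delta_k=\|x^{k+1}-x^k\|$,*
$$\Psi(x^k)-\Psi(x^{k+1})\ge a\Delta_k^2-\epsilon_k\Delta_k,\qquad r(x^{k+1})\le2\bar\eta\Delta_k+\epsilon_k.\tag{9}$$

2. *If $\limsup\epsilon_k<\epsilon_*$, there is a single critical point $x^*$ such that, for all large $k$,*
$$\|x^k-x^*\|\le C\Big(\omega(k)+\bar\epsilon_{\lfloor k/2\rfloor}^{\,1/\mu}\Big),\qquad\omega(k)=\begin{cases}\tau^k,&\mu=1,\\k^{-1/(\mu-1)},&\mu>1.\end{cases}\tag{10}$$

3. *The sequence converges to a critical point with $\pi^k\to0$ if and only if $m^k\to0$.*

4. *Suppose all $\epsilon_k=0$, and let $0<\delta<1/2$. The total number of stages with $r(x^k)>\delta$ is at most $C\log(1/\delta)$ if $\mu=1$, and at most $C\delta^{-(1-1/\mu)}$ if $\mu>1$.*

Combining the two theorems gives the following immediately.

**Corollary III.1.** *For the energy (1)–(3), let $\epsilon_k$ be zero or decay geometrically. For every $y$ and all but finitely many $\theta$, every sequence obeying Condition II.1 converges linearly. In the model of [1] with $A,\alpha,\beta,\lambda\theta$ rational and $\theta$ transcendental, this holds for all integer-valued observations simultaneously.*

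The tolerance for nonsummable errors also lets us exclude saddle points. Let $\sigma_k=1/\log(k+2)$. Before stage $k$, draw $\xi^k$ uniformly from the unit ball, independently of the past, and put $\hat x^k=\operatorname{proj}_\Omega(x^k+\sigma_k\xi^k)$. If $\Psi(\hat x^k)<\Psi(x^k)$, run the stage from $\hat x^k$ instead of $x^k$.

**Corollary III.2.** *For the energy (1)–(3), suppose that $\epsilon_k>0$ decays at least as fast as some negative power of $k$. For every $y$, every $\theta$, every starting point and all measurable networks, this scheme converges almost surely to a strict local minimizer.*

Random probing is classical [16]. Finiteness of $\mathcal C$ is what allows such slowly shrinking probes without losing convergence. The corollary covers degenerate saddles, but it gives no practical bound on the escape time.

### C. Relationships with Existing Results

*1) The Original DPE Theorem:* In [1], $\epsilon_k=0$ and $c_k<\eta_k/2$, with descent constant $\alpha_1=\min_k(\eta_k/4-c_k^2/\eta_k)$. The proof treats a stationary point of the stage problem as a minimizer, which is justified when $\eta_k\ge\rho$. In that case

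$$\eta_k-\rho/2-c_k\ge\eta_k/2-c_k\ge\alpha_1,$$

so Condition II.1 holds with $a=\alpha_1$. Section IV-C shows that some lower bound on $\eta_k$ is needed.

*2) Truncated Feedback:* The algorithm of [1] leaves the inner loop after $t_{\max}$ passes even if the test fails. If $\eta_k\ge\rho+a$, then (7) and (10) cover this truncation of (4). A sufficiently large fixed cap eventually confines the propagation to a ball of radius $O((1-\gamma a)^{t_{\max}/\mu})$ about one critical point. Caps tending to infinity at any speed give convergence, with no test at all.

*3) General KŁ Theory:* Assertion 3 of Theorem III.2 cannot follow from the KŁ property alone. For the indicator of $[-1,1]$, the sequence $x^k=\sin\log(k+1)$ has $m^k\to0$ and does not converge. For the present energy, (10) needs no summability as in [8], and it gives a single point and an explicit exponent where estimates of the type in [9] give a set. Assertion 4 improves the usual $O(\delta^{-2})$ count, with a constant that depends on the energy.

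## IV. Model Analysis on Exact Examples

### A. Attainment of the Rate

Let $n\ge2$ be even and $T(t)=\sum_{i=0}^nt^i/i!$. At a minimizer of $T$ we have $t\ne0$ and $T(t)=T(t)-T'(t)=t^n/n!>0$. Hence $T(-x^2)$ has no real roots, and it is a constant multiple of a product of $n$ factors $1+(w_jx-b_j)^2$. Up to a constant,

$$\psi(x)=\tfrac12x^2+\tfrac12\log T(-x^2),\qquad\Omega=[-1,1],$$

is therefore of the form (1), with $d=1$ and $N=2n+1$. Differentiation gives

$$\psi'(x)=\frac{x^{N}}{n!\,T(-x^2)}.$$

Exact stages with constant $\eta>\rho$ and $x^0\in(0,1)$ satisfy $x^k=x^{k+1}+\psi'(x^{k+1})/\eta$. Then $x^k\downarrow0$ and $(x^{k+1})^{-2n}-(x^k)^{-2n}\to2n/(\eta\,n!)$. Thus $x^k\asymp k^{-1/(N-1)}$.

The constant sequence at a point $\xi$ with $\psi'(\xi)=\epsilon$ satisfies (6) with $\epsilon_k=\epsilon$, and $\xi\asymp\epsilon^{1/N}$. So both terms of (10) are attained with $\mu=N$.

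### B. Exceptional Parameters

Consider three-pixel interpolation in the model of [1], with $\lambda=\theta=1$, $\Omega=[-\beta,\beta]^3$, and the middle pixel unobserved. Let $y_1\le-\beta-1$ and $y_3\ge\beta+1$. On the edge $x=(-\beta,t,\beta)$ we have $\partial_1\psi\ge0$ and $\partial_3\psi\le0$. Hence $(0,\varphi'(t),0)\in\partial\Psi(x)$, where

$$\varphi(t)=\log(1+(t-\beta)^2)+\log(1+(t+\beta)^2).$$

For $\beta=1$ this equals $\log(4+t^4)$. As in Section IV-A, exact stages along the edge converge at the rate $k^{-1/2}$. This happens on a set of observations with nonempty interior, so the exceptional parameters in Theorem III.1 and Proposition III.1 cannot be omitted.

### C. The Tolerance Threshold

For $\beta=\sqrt3$, we have $\varphi(t)=\log(t^4-4t^2+16)$. On $[-\beta,\beta]$ this is itself an energy of the form (1), with $\rho=1/2$. As $\xi$ ranges over $(0,\sqrt2)$, the ratio $H=-\varphi'(\xi)/\xi$ takes every value in $(0,\rho)$. The cycle $x^k=(-1)^k\xi$ has

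$$|m^{k+1}|=|\eta-H/2|\,\Delta_k.$$

So whenever $\eta>0$, $c\ge0$ and $c>\eta-\rho/2$, some nonconvergent cycle satisfies (6) with $\epsilon_k=0$. The threshold in (5) is therefore sharp. The same cycles lie on the edge in Section IV-B, so $c<\eta/2$ alone does not give convergence in the model of [1].

## V. Conclusions

The DPE energy has a finite critical set and an explicit order for all data. This yields convergence under vanishing errors, stability under small persistent errors, and explicit rates, for any networks.

Some limitations remain. The constants $\Lambda$, $C$ and $\tau$ are not explicit. We have shown that the order $N$ is attained only for $d=1$. The argument also needs logarithms of scalar filter responses, and it does not cover the isotropic gradient magnitude.

## Appendix: Proofs of the Theoretical Results

### A. Preliminaries

We use the following classical facts.

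- **(F1)** A bounded algebraic subset of $\mathbb C^q$ is finite. Projections of constructible sets are constructible, and a constructible subset of $\mathbb C$ is finite or cofinite [17].
- **(F2)** The common zero set of polynomials of degrees at most $D_1,\dots,D_q\ge1$ has at most $D_1\cdots D_q$ irreducible components [18, Example 8.3.1].
- **(F3)** Let $G_s(z)\in\mathbb C^d$ be holomorphic near $(s_0,z^*)\in\mathbb C\times\mathbb C^d$, and let $z^*$ be an isolated zero of $G_{s_0}$. It has a finite multiplicity $\mu_0$, and all monomials of degree $\mu_0$ in $z-z^*$ lie in the local ideal of the components of $G_{s_0}$. For $s$ near $s_0$, the map $G_s$ has exactly $\mu_0$ zeros near $z^*$, counted with multiplicity. Zeros with invertible Jacobian have multiplicity one [19, §5].
- **(F4)** If $\varphi$ is real analytic near $z^*$, then $|\varphi(z)-\varphi(z^*)|\le2\|z-z^*\|\,\|\nabla\varphi(z)\|$ near $z^*$ [20].
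- **(F5)** A point in the closure of a semianalytic set is the initial point of an analytic arc that lies in the set for small positive times [21].

We also use Sard's theorem and the fiber dimension formula for semialgebraic maps [22].

Let $A$ be a real matrix, let $u_l\in\mathbb R^d$ be finitely many nonzero vectors, and let $\nu_l>0$. Assume that no nonzero vector is annihilated by $A$ and by all $u_l^\top$. For $v\in\mathbb C^d$ and $\beta_l\in\mathbb C$, define

$$\ell_l(z)=u_l^\top z-\beta_l,\qquad G(z)=A^\top Az+v+\sum_l\frac{\nu_lu_l}{\ell_l(z)}$$

at the points $z\in\mathbb C^d$ where no $\ell_l$ vanishes. Transposes do not include conjugation.

**Lemma A.1.** *The map $G$ has finitely many zeros.*

*Proof.* The points $(z,(1/\ell_l(z))_l)$ with $G(z)=0$ form an algebraic set. By (F1), it suffices to show that this set is bounded.

Suppose that a sequence of its points tends to infinity. We omit the sequence index. After passing to a subsequence, each $|\ell_l(z)|$ converges in $[0,\infty]$. Let $J_0$ and $J_\infty$ be the sets of indices with limits $0$ and $\infty$. Let $P$ and $Q$ be the real orthogonal projectors onto

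$$\{\xi:u_l^\top\xi=0\text{ for }l\in J_0\}\quad\text{and}\quad\{\xi:A\xi=0,\ u_l^\top\xi=0\text{ for }l\notin J_\infty\},$$

respectively.

The vector $(I-P)z$ is a linear function of $(u_l^\top z)_{l\in J_0}$. It therefore converges to some $z_0$, and $u_l^\top z_0=\beta_l$ for $l\in J_0$. Similarly, $(I-Q)z$ is a linear function of $Az$ and $(u_l^\top z)_{l\notin J_\infty}$, so

$$\|(I-Q)z\|=O(1+\|Az\|).\tag{11}$$

The equation $QG(z)=0$ reads $Qv+\sum_{l\in J_\infty}\nu_lQu_l/\ell_l(z)=0$. In the limit, $Qv=0$. Hence $v^\top\bar z=O(1+\|Az\|)$ by (11).

*First, $Az$ is bounded.* Multiply $G(z)=0$ by $(P\bar z)^\top$, and note that $P\bar z=\bar z+O(1)$. The terms with $l\in J_0$ vanish. The other terms of the sum are bounded, because $|u_l^\top P\bar z|=|\ell_l(z)|+O(1)$ and $|\ell_l(z)|$ stays away from zero. We obtain $\|Az\|^2=O(1+\|Az\|)$.

*Second, $J_0$ is empty.* Put $e=(I-P)z-z_0$. Then $e\to0$, and $u_l^\top e=\ell_l(z)$ for $l\in J_0$. Multiplying $G(z)=0$ by $e^\top$ gives $\sum_{l\in J_0}\nu_l+o(1)=0$. The weights are positive, so $J_0=\emptyset$.

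*Third, $J_\infty$ is empty.* By (11), $u_l^\top Qz=\ell_l(z)+O(1)$. Multiplying $G(z)=0$ by $(Qz)^\top$ leaves only the terms with $l\in J_\infty$, and gives $\sum_{l\in J_\infty}\nu_l+o(1)=0$. So $J_\infty=\emptyset$.

Now $Q=0$ by the kernel assumption, so $z$ is bounded by (11). Each $1/\ell_l(z)$ is also bounded. This is a contradiction. ∎

**Lemma A.2.** *Let $v=\mathrm iv'$ and $\beta_l=\mathrm i\beta_l'$, with $v'$ and $\beta_l'$ real. Then the Jacobian of $G$ is invertible at every zero. The number of zeros is at most the number of chambers of the real hyperplanes $u_l^\top\xi=\beta_l'$.*

*Proof.* Put $\ell_l'(\zeta)=u_l^\top\zeta-\beta_l'$. The equation $G(\mathrm i\zeta)=0$ is equivalent to

$$A^\top A\zeta+v'-\sum_l\frac{\nu_lu_l}{\ell_l'(\zeta)}=0.$$

Take imaginary parts and pair with $\chi=\operatorname{Im}\zeta$. This gives

$$\|A\chi\|^2+\sum_l\nu_l\frac{(u_l^\top\chi)^2}{|\ell_l'(\zeta)|^2}=0,$$

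so $\chi=0$. Thus $\zeta$ is a real critical point of

$$\Phi(\xi)=\tfrac12\|A\xi\|^2+v'^\top\xi-\sum_l\nu_l\log|\ell_l'(\xi)|.$$

Its Hessian $A^\top A+\sum_l\nu_lu_lu_l^\top/\ell_l'(\xi)^2$ is positive definite and equals the Jacobian of $G$ at $\mathrm i\xi$. Chambers are convex, so each contains at most one critical point. ∎

**Lemma A.3.** *Let $\varphi_\theta(z)=\frac12\|Az\|^2+v^\top z+g_\theta(z)$ on $\mathbb R^d$, where $d\ge1$, $v$ is real, and (3) holds.*

1. *For every $\theta>0$, the gradient has at most $N$ zeros. Near each zero $z^*$, we have $\|z-z^*\|^N=O(\|\nabla\varphi_\theta(z)\|)$.*
2. *For all but at most $2d\,4^n$ values of $\theta$, the Hessian is invertible at every zero of the gradient. For rational data, the exceptional values are algebraic.*

*Proof.* Terms with $w_j=0$ are constant and may be dropped. For $s\in\mathbb C$, put

$$G_s(z)=A^\top Az+sv+\sum_j\kappa_jw_j\Big(\frac1{w_j^\top z-sb_j-\mathrm i}+\frac1{w_j^\top z-sb_j+\mathrm i}\Big).$$

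For $s=\sqrt\theta$ and real $z$,

$$G_s(sz)=s\nabla\varphi_\theta(z).\tag{12}$$

Lemma A.1 applies for every $s$. Lemma A.2 applies for every $s=\mathrm i\sigma$ with $\sigma$ real, and its hyperplanes are the parallel pairs $w_j^\top\xi=\sigma b_j\pm1$.

Any $n$ parallel pairs in $\mathbb R^d$ form at most $N(n,d)$ chambers. Indeed, by induction, the earlier pairs cut each hyperplane of the last pair into at most $N(n-1,d-1)$ pieces. Each piece adds one chamber, and

$$N(n,d)=N(n-1,d)+2N(n-1,d-1),\qquad N(0,d)=N(n,0)=1.$$

Let $\mathcal E$ be the set of $s\in\mathbb C$ for which $G_s$ has more than $N$ zeros, or a zero with singular Jacobian. It is a union of projections of constructible sets, and it misses the imaginary axis. By (F1), $\mathcal E$ is finite.

Now fix any $s_0$. By Lemma A.1, the zeros of $G_{s_0}$ are finite in number, and hence isolated. Apply (F3) at each of them, with a common nearby $s\notin\mathcal E$. Their multiplicities then sum to at most $N$. By the ideal membership in (F3), $\|z-z^*\|^N=O(\|G_{s_0}(z)\|)$ near each zero $z^*$. Together with (12), this proves assertion 1.

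For assertion 2, introduce variables $t_{j\pm}$ through the $2n$ quadratic equations $t_{j\pm}(w_j^\top z-sb_j\pm\mathrm i)=1$. The equations $G_s(z)=0$ become linear in $(s,z,t)$. Singularity of the Jacobian becomes

$$\det\Big(A^\top A-\sum_j\kappa_j(t_{j+}^2+t_{j-}^2)w_jw_j^\top\Big)=0,$$

which has degree at most $2d$. By (F2), the solution set has at most $2d\,4^n$ irreducible components. On each component, $s$ takes values in the finite set $\mathcal E$, so it is constant. This gives the count.

For rational data, this finite set of values of $s$ is invariant under all field automorphisms of $\mathbb C$ that fix $\mathrm i$. Transcendental numbers have infinite orbits, so these values and their squares are algebraic. ∎

For a cell $F$ of positive dimension, write its affine hull as $\{x_F+Bz\}$, where $B$ has orthonormal columns. Let $\varphi_F(z)$ be $\psi(x_F+Bz)$ plus the affine extension of $h|_F$. Since $h$ is continuous on $\Omega$, this function agrees with $\Psi$ on $\overline F$.

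The cell is relatively open, so every $\pi\in\partial\Psi(x)$ at $x=x_F+Bz\in F$ satisfies $B^\top\pi=\nabla\varphi_F(z)$. Hence

$$r(x)\ge\|\nabla\varphi_F(z)\|\qquad(x\in F).\tag{13}$$

**Lemma A.4.** *Suppose that, for every such cell and every zero $z^*$ of $\nabla\varphi_F$ with $x_F+Bz^*\in\overline F$, we have near $z^*$*

$$\|z-z^*\|=O(\|\nabla\varphi_F(z)\|^{1/\mu}),\qquad|\varphi_F(z)-\varphi_F(z^*)|=O(\|\nabla\varphi_F(z)\|^{1+1/\mu}).$$

*Then $\Psi$ has order $\mu$. The hypothesis holds with $\mu=1$ if $\psi$ is $C^2$ and all these zeros have invertible Hessians.*

*Proof.* Fix $x^*\in\mathcal C$. Any point $x\ne x^*$ of $\Omega$ sufficiently near $x^*$ lies in a cell $F$ of positive dimension whose closure contains $x^*$. If $\nabla\varphi_F$ vanishes at the point corresponding to $x^*$, the hypothesis and (13) give the inequalities (8). Otherwise (13) bounds $r$ below on $F$ near $x^*$, and they hold trivially.

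There are finitely many cells, so these inequalities hold near $x^*$ in $\Omega$. In particular, $x^*$ is isolated in $\mathcal C$. The graph of $\partial\Psi$ is closed, so $r$ is lower semicontinuous and $\mathcal C$ is compact. Hence $\mathcal C$ is finite. It is nonempty because $\Psi$ attains its minimum.

Outside an open neighborhood of $\mathcal C$, the function $r$ has a positive lower bound, while the left sides of (8) are bounded. Enlarging $\Lambda$ gives (8) on all of $\Omega$.

The last claim follows from Taylor's formula. ∎

### B. Proof of Proposition II.1

Optimality in (4) gives $(z_{t-1}-z_t)/\gamma-\nabla\psi^k(z_{t-1})\in\partial h(z_t)$, which is the first claim.

For $t\ge2$, both $z_{t-1}$ and $z_t$ lie in $\Omega$, where $\nabla\psi^k$ is Lipschitz with constant $1/(2\gamma)$. Thus $\|m_t\|\le(2/\gamma)\|z_t-z_{t-1}\|$. The descent lemma and convexity of $h$ give

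$$(\psi^k+h)(z_{t-1})-(\psi^k+h)(z_t)\ge\frac{\|z_t-z_{t-1}\|^2}{2\gamma}\ge\frac\gamma8\|m_t\|^2.$$

The functions $\psi^k+h$ are bounded on $\Omega$, uniformly in $k$. So only $O(1+\epsilon_k^{-2})$ passes can have $\|m_t\|>\epsilon_k$.

If $\eta_k\ge\rho+a$, then $\|I-\gamma\nabla^2\psi^k\|\le1-\gamma a$ on $\Omega$. The proximal map is nonexpansive, so the update in (4) contracts $\Omega$ by this factor. This gives (7). ∎

### C. Proof of Theorem III.1

Up to a constant, each $\varphi_F$ has the form in Lemma A.3, with operator $AB$, filters $B^\top w_j$ and offsets $b_j-w_j^\top x_F$. Its linear term does not depend on $\theta$. Assumption (3) is inherited because $B$ is injective, and $N(n,d)$ is nondecreasing in both arguments.

By (13) and Lemma A.3, each cell contains at most $N$ critical points. The first hypothesis of Lemma A.4 holds with $\mu=N$, and (F4) then gives the second. This proves assertion 1.

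For assertion 2, exclude the exceptional values of Lemma A.3 for every cell, and apply Lemma A.4 with $\mu=1$. For a rational box, $x_F$ can be taken rational and the columns of $B$ can be taken to be coordinate vectors. This gives assertion 3. ∎

### D. Proof of Proposition III.1

Fix a cell $F$ of positive dimension. Choose $B=[B_1,B_2]$ with $AB_1$ injective and $AB_2=0$, and split $z=(z_1,z_2)\in\mathbb R^{d_1}\times\mathbb R^{d_2}$ accordingly. The fidelity does not involve $z_2$. Therefore the set

$$S=\{(\theta,z):\theta>0,\ \nabla_2\varphi_F=0,\ \det\nabla_{22}^2\varphi_F=0\}$$

is semialgebraic and independent of $\mathcal L$ and $y$. If $d_2=0$, take $S=\emptyset$.

For fixed $z_1$, Lemma A.3 applies in the variable $z_2$ with the zero operator, since $WB_2$ is injective by (3). So the projection of $S$ to $z_1$ has finite fibers, and $\dim S\le d_1$. It follows that the slices $S_\theta$ have dimension less than $d_1$ for all but finitely many $\theta$. When $d_1=0$, this means that they are empty. Let $\Theta$ collect the exceptions over all cells, and fix $\theta\notin\Theta$.

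The matrix $\partial_y\nabla_1\varphi_F=(AB_1)^\top\partial_y\nabla_u\mathcal L$ has rank $d_1$. Partition $S_\theta$ into finitely many smooth manifolds $M$. For each of them, the solutions of $\nabla_1\varphi_F=0$ in $M\times Y$ form a $C^1$ manifold of dimension $\dim M+d_y-d_1<d_y$. Its projection to $Y$ has measure zero.

At a zero of $\nabla\varphi_F$ with $z\notin S_\theta$, the derivative of $\nabla\varphi_F$ with respect to $(y,z_2)$ is

$$\begin{pmatrix}\partial_y\nabla_1\varphi_F&*\\0&\nabla_{22}^2\varphi_F\end{pmatrix},$$

which is surjective. These zeros $(z,y)$ therefore form a $C^1$ manifold of dimension $d_y$. Its projection to $Y$ has a singular differential exactly where $\nabla^2\varphi_F$ is singular. By Sard's theorem, the corresponding $y$ form a null set.

Thus, for almost every $y$, all zeros on all cells have invertible Hessians. Lemma A.4 completes the proof. ∎

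### E. Proof of Theorem III.2

Write $\Psi_k=\Psi(x^k)$ and $r_k=r(x^k)$.

*1) Basic inequalities.* The function $\Psi+\frac\rho2\|\cdot\|^2$ is convex. Hence

$$\begin{aligned}\Psi_k-\Psi_{k+1}&\ge\langle\pi^{k+1},x^k-x^{k+1}\rangle-\tfrac\rho2\Delta_k^2\\&\ge(\eta_k-c_k-\tfrac\rho2)\Delta_k^2-\epsilon_k\Delta_k.\end{aligned}$$

Also $\|\pi^{k+1}\|\le(\eta_k+c_k)\Delta_k+\epsilon_k$. This proves (9).

Now use $\epsilon_k\Delta_k\le\frac a2\Delta_k^2+\frac1{2a}\epsilon_k^2$ and $r_{k+1}^2\le8\bar\eta^2\Delta_k^2+2\epsilon_k^2$. These give $a_1,a_2>0$, depending only on $a$ and $\bar\eta$, with

$$\Psi_{k+1}+a_1(\Delta_k^2+r_{k+1}^2)\le\Psi_k+a_2\epsilon_k^2.\tag{14}$$

*2a) Trapping near one critical point.* We choose three constants in turn.

- Choose $R\in(0,1]$ so that distinct critical points are more than $3R$ apart.
- Choose $\zeta>0$ so that distinct critical values differ by at least $3\zeta$, and so that $t=(4\zeta/a_1)^{1/2}$ satisfies $\max\{t,\Lambda t^{1/\mu}\}\le R$. Call a real number *remote* if it is at distance at least $\zeta$ from all critical values.
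- Using (8), choose $\epsilon_*\in(0,1]$ so that $a_2\epsilon_*^2\le\zeta$, and so that $a_1r(x)^2\ge2a_2\epsilon_*^2$ whenever $\Psi(x)$ is remote.

Consider only stages late enough that $\epsilon_k\le\epsilon_*$. By (14), a stage raises the energy by at most $\zeta$. A stage ending at a remote value lowers it by at least $a_2\epsilon_*^2$. Since $\Psi$ is bounded on $\Omega$, some critical value $\Psi^\circ$ satisfies $|\Psi_k-\Psi^\circ|<\zeta$ infinitely often.

An upward crossing of the level $\Psi^\circ-2\zeta$ or the level $\Psi^\circ+\zeta$ would end at a remote value, so it is impossible. Therefore $\Psi^\circ-2\zeta<\Psi_k\le\Psi^\circ+\zeta$ for all large $k$.

Then (14) gives $\Delta_k,r_{k+1}\le t$. By (8), each late iterate is within $R$ of $\mathcal C$, and each late step has length at most $R$. So the nearest critical point is a fixed $x^*$ for all $k\ge k_0$, where we also take $\bar\epsilon_{k_0}\le\epsilon_*$.

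*2b) Energy rate.* This step adapts the recursion of [3] to gaps of either sign. Put $e_k=\Psi_k-\Psi(x^*)$, $p=2\mu/(\mu+1)$ and $a_3=a_1/(2\Lambda^p)$. By (8) and (14), for $k\ge k_0$,

$$e_{k+1}+2a_3|e_{k+1}|^p\le e_k+a_2\epsilon_k^2.\tag{15}$$

Fix $l\ge k_0$ and put $\delta_l=(a_2\bar\epsilon_l^{\,2}/a_3)^{1/p}$. For $k\ge l$,

$$|e_{k+1}|>\delta_l\quad\Longrightarrow\quad e_{k+1}+a_3|e_{k+1}|^p\le e_k.\tag{16}$$

Let $U_0=1+\max_\Omega\Psi-\min_\Omega\Psi$, and define $U_{i+1}>0$ by $U_{i+1}+a_3U_{i+1}^p=U_i$. Induction using (16) gives $e_k\le\max\{\delta_l,U_{k-l}\}$.

We also have $e_k\ge-\delta_l-a_2\bar\epsilon_l^{\,2}$ for $k\ge l$. Otherwise (15) gives $e_{k+1}<-\delta_l$, and (16) gives $e_{k+1}\le e_k-a_3|e_k|^p$. Repeating this drives the energy to $-\infty$, which is impossible.

If $p=1$, then $U_i=U_0(1+a_3)^{-i}$. If $p>1$, then

$$U_{i+1}^{1-p}-U_i^{1-p}\ge(p-1)a_3\Big(\frac{U_{i+1}}{U_i}\Big)^p\ge\frac{(p-1)a_3}{(1+a_3U_0^{p-1})^p},$$

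so $U_i=O(i^{-(\mu+1)/(\mu-1)})$. Take $l=\lfloor k/2\rfloor$ and $\tau=(1+a_3)^{-1/4}$. For large $k$ we obtain

$$E_k:=\sup_{j\ge k}|e_j|\le C'\Big(\omega(k)^{\mu+1}+\bar\epsilon_{\lfloor k/2\rfloor}^{\,1+1/\mu}\Big),\tag{17}$$

with $C'$ independent of the sequence.

*2c) Iterate rate.* Let $k\ge k_0$ and $D=\|x^k-x^*\|\le1$. We may assume $D>0$. Put

$$a_4=\min\Big\{\frac14,\ \frac{(4\Lambda)^{-\mu}}{4\bar\eta}\Big\}.$$

If $\bar\epsilon_k>\frac a2a_4D^\mu$, then (10) holds. Assume the opposite, and consider any $j\ge k$ with $\|x^j-x^*\|>D/2$.

We claim that $\Delta_j\ge a_4D^\mu$. This is clear if $\Delta_j\ge D/4$. Otherwise $\|x^{j+1}-x^*\|>D/4$, so (8) gives $r_{j+1}\ge4\bar\eta a_4D^\mu$. The claim then follows from (9) and $a\le\bar\eta$.

Consequently $\epsilon_j\le\frac a2\Delta_j$, and (9) yields

$$\Psi_j-\Psi_{j+1}\ge\tfrac a2a_4D^\mu\Delta_j\ge\tfrac a2a_4^2D^{2\mu}.$$

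The energy is bounded, so the sequence must reach the closed ball of radius $D/2$ about $x^*$. Up to its first arrival, it travels a distance of at least $D/2$. Summing the first inequality over these steps gives $2E_k\ge\frac a4a_4D^{\mu+1}$. With (17), this proves (10).

*3) Characterization.* If $m^k\to0$, then Condition II.1 also holds with $c_k=0$ and $\epsilon_k=\|m^{k+1}\|$. By (10), the sequence converges to a critical point, and then $\pi^{k+1}=m^{k+1}-\eta_k(x^{k+1}-x^k)\to0$. The same identity gives the converse.

*4) Stage count.* With zero tolerances, $\Psi_k$ is nonincreasing. For $0<s\le1/2$, consider the stages $k\ge1$ with $s<r_k\le2s$. By (14), their energies are separated by at least $a_1s^2$. By (8), these energies lie within $\Lambda(2s)^{1+1/\mu}$ of a critical value. So the number of such stages is at most

$$|\mathcal C|\big(1+8\Lambda s^{1/\mu-1}/a_1\big).$$

At most $U_0/a_1$ stages $k\ge1$ have $r_k>1$. Summing over $s=2^{-i}$ for $1\le i\le\lceil\log_2(1/\delta)\rceil$ finishes the proof. ∎

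### F. Proof of Corollary III.2

The starting point of stage $k$ is within $\sigma_k$ of $x^k$. Hence $(x^k)$ obeys Condition II.1 with tolerances $\epsilon_k+2\bar\eta\sigma_k\to0$. By Theorems III.1 and III.2, it converges to some $x^*\in\mathcal C$.

Applying (14) to the stage as it is actually run gives

$$\Psi_{k+1}+a_1r_{k+1}^2\le\min\{\Psi_k,\Psi(\hat x^k)\}+a_2\epsilon_k^2.\tag{18}$$

Thus (15), and hence (17), hold with the original $\epsilon_k$. By (17), (18) and (8), there is $\nu>0$ such that

$$\|x^k-x^*\|=O(k^{-\nu}),\qquad\Psi(\hat x^k)\ge\Psi(x^*)-O(k^{-\nu}).\tag{19}$$

Now fix a critical point $x^\circ$ that is not a local minimizer. For some cell $F$, it lies in the closure of the semianalytic set $\{x\in F:\Psi(x)<\Psi(x^\circ)\}$. Along an arc given by (F5), the energy gap is analytic, and it is negative for small positive times. So there is an integer $q\ge1$ such that, for every small $\sigma$, some $x_\sigma\in\Omega$ satisfies

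$$\|x_\sigma-x^\circ\|\le\sigma/3,\qquad\Psi(x_\sigma)\le\Psi(x^\circ)-2\sigma^q.$$

The energy is Lipschitz on $\Omega$, and projection is nonexpansive. Hence, for small $\sigma$, the ball of radius $\sigma^{q+1}$ about $x_\sigma$ projects into $\{\Psi\le\Psi(x^\circ)-\sigma^q\}$.

Suppose that $k$ is large and $\|x^k-x^\circ\|\le\sigma_k/3$. Then this ball, with $\sigma=\sigma_k$, lies inside the sampling ball. The event $\Psi(\hat x^k)\le\Psi(x^\circ)-\sigma_k^q$ therefore has conditional probability at least $\sigma_k^{qd}$.

On the event $x^*=x^\circ$, (19) shows that this bound applies for all large $k$. Since $\sum_k\sigma_k^{qd}=\infty$, the conditional Borel–Cantelli lemma gives infinitely many such probes almost surely on that event. This contradicts (19), because $k^{-\nu}=o(\sigma_k^q)$. Thus $\mathbb P(x^*=x^\circ)=0$.

Since $\mathcal C$ is finite, $x^*$ is almost surely a local minimizer. It is strict, because nearby points of equal energy would be further local minimizers, and hence further critical points. ∎
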